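# The cost of dominant strategies in auctions that are truthful under every i.i.d. prior

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller offers one good to $n$ risk neutral buyers with i.i.d. values and maximizes her worst case expected revenue over a finite set of finitely supported priors. Call a direct auction *i.i.d.-truthful* if it is Bayesian incentive compatible and interim individually rational under every i.i.d. prior, including those the seller has ruled out. For two buyers these are exactly the dominant strategy auctions. For $n\ge3$ we study the largest possible ratio between the optimal revenues of the two classes. If the type set is finite and only the winner pays, an amount between zero and his bid, this ratio lies between $c$ and $c+1$, where $c=(n-1)^{n-1}/(n-1)!$. With finite type sets and unrestricted payments it is $2^{\Theta(n)}$. If the payment restriction is kept and every nonnegative real number is a possible type, it is at most $e+1$ for all $n$ and at least $e-o(1)$ as $n$ grows. The lower bounds use irregular priors with very wide ranges of values.

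**Keywords** Optimal auction design · Multiple priors · Prior-independent mechanisms · Dominant strategies · Polarization constant

## 1 Introduction

A seller who is unsure of the distribution of values is usually also unsure of what the buyers believe about it. She therefore needs an auction in which truthful bidding is optimal under many beliefs at once. Koçyiğit, Bayrak and Pınar (2018) formulate this problem as a linear program. Values are i.i.d., the seller maximizes her worst case revenue over a finite prior set, and incentive compatibility is imposed for each prior in the set. For two buyers and two priors, under monotonicity assumptions, the solution they describe resembles a Vickrey auction.

The model raises a more basic question. The seller can always use a dominant strategy auction, which needs no assumption on beliefs. Does she gain anything from knowing that buyers regard their rivals as i.i.d.? The strictest test is to impose the incentive constraints for *every* i.i.d. prior, while still evaluating revenue on the seller's own prior set. This is also the condition that a revelation mechanism must meet in prior-independent design over unrestricted distributions.

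With two buyers nothing is gained, because a point mass is an i.i.d. belief about a single rival (Feng and Hartline 2018). We show that the equivalence fails from three buyers on, and that the gain can be exponential in the number of buyers. The reason is that an i.i.d. belief cannot concentrate on a profile of distinct bids. An auction can therefore violate monotonicity heavily on such profiles, and no i.i.d. belief makes it profitable to exploit the violation.

Section 2 reviews related work. Section 3 treats finite type sets, Sect. 4 treats a continuum of types, and Sect. 5 lists what remains open. Call an auction *fair* if only the winner pays, and he pays between zero and his bid. By the *gap* we mean the largest ratio between the optimal worst case revenues of i.i.d.-truthful and dominant strategy auctions, over finite sets of finitely supported priors. We obtain three results.

1. For fair auctions on finite type sets, the gap is $(n-1)^{n-1}/(n-1)!$ up to an additive error of one (Theorems 1 and 2). In the extremal instances, one i.i.d.-truthful auction earns almost the full Bayesian optimal revenue under each of the seller's priors.
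2. With unrestricted payments on finite type sets, the gap lies between the same number and $3.6^{n-1}+1$. The lower bound holds already for the type sets $\{1,\dots,m\}$ of Koçyiğit et al., and also for the type set $[0,\infty)$.
3. For fair auctions on the type set $[0,\infty)$, the gap is at most $e+1$ (Theorem 3). It exceeds one for three buyers, and it is at least $e-o(1)$ as $n\to\infty$ (Theorem 4).

## 2 Literature review

With a known independent prior, a dominant strategy auction maximizes revenue (Myerson 1981). Manelli and Vincent (2010) and Gershkov et al. (2013) prove more general equivalences between Bayesian and dominant strategy implementation, each for a single prior. Bergemann and Morris (2005) and Chung and Ely (2007) justify dominant strategies by robustness to beliefs, but they allow beliefs that are not i.i.d. Ollár and Penta (2023) study implementation by transfers when types are known to be identically distributed, without assuming independence.

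Work on prior-independent auctions often imposes dominant strategies from the outset (Allouah and Besbes 2020; Anunrojwong et al. 2022). Hartline (2026) surveys the area. Bachrach et al. (2026) prove that this restriction costs nothing for certain ambiguity sets defined by expected order statistics. The closest result to our question is the two-buyer equivalence of Feng and Hartline (2018), which they use to bound the performance of all prior-independent revelation mechanisms. Theorem 2 shows that this step does not extend to more buyers. We know of no earlier bound on the gap for $n\ge3$.

Large gaps are known for a single *correlated* prior. Fu et al. (2018) show that Bayesian, ex post individually rational auctions can then earn unboundedly more than dominant strategy auctions. They also obtain a constant bound under regularity when the seller never pays the buyers. Their incentive constraints concern one given joint distribution, whereas ours hold under all i.i.d. distributions at once.

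Several of our tools are borrowed. The upper bounds use the lookahead auction of Ronen (2001) and prices based on the empirical distribution of rival bids, as in Segal (2003). The number $d^d/d!$ is the classical polarization constant of $\ell_1$, and Theorem 2 uses its extremal polynomial; see Janson (2018, Example 2.13). The factor $e$ comes from a calculation like that for randomized online bidding (Chrobak et al. 2008). Section 4.3 combines standard additive secret sharing with a pigeonhole labelling due to Hodkinson and Otto (2003).

## 3 Auction design problem with a finite type set

### 3.1 Formulation

There are $n\ge2$ risk neutral buyers with values in $T\subseteq[0,\infty)$. The definitions below cover both finite $T$ and $T=[0,\infty)$. Put
$$d=n-1,\qquad c_d=\frac{d^d}{d!},\qquad [k]=\{1,\dots,k\}.$$
A *prior* $f$ is a finitely supported probability distribution on $T$. We write $f^d$ for the law of $d$ independent draws from $f$, and $\mathbb E_f b$ for the expectation of $b:T^d\to\mathbb R$ under $f^d$.

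An *auction* $M=(a,p)$ gives a buyer who reports $v$, against rival reports $s\in T^d$, the winning probability $a(v;s)$ and the expected payment $p(v;s)$. Both are symmetric in $s$, and
$$a\ge0,\qquad \sum_{i=1}^n a(t_i;t_{-i})\le1\quad\forall t\in T^n. \tag{1}$$
Symmetry loses no generality, since relabelling the buyers at random preserves revenue and all the properties defined below.

A *menu* is a pair of functions $A:T\to[0,1]$ and $P:T\to\mathbb R$ satisfying incentive compatibility and individual rationality:
$$vA(v)-P(v)\ \ge\ \max\{0,\ vA(w)-P(w)\}\qquad\forall v,w\in T. \tag{2}$$
Let $A_f(v)=\mathbb E_f\,a(v;\cdot)$ and $P_f(v)=\mathbb E_f\,p(v;\cdot)$. The auction is

- *i.i.d.-truthful* if $(A_f,P_f)$ is a menu for every prior $f$;
- a *dominant strategy auction* if $(a(\cdot;s),p(\cdot;s))$ is a menu for every $s$;
- *fair* if $0\le p(v;s)\le v\,a(v;s)$ for all $v$ and $s$.

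A fair auction can be run by charging $p/a$ to the winner alone. Since (2) holds prior by prior, an i.i.d.-truthful auction is also truthful for a buyer whose belief is a mixture of i.i.d. priors. The same holds for a maxmin buyer with any set of i.i.d. priors.

The revenue is $\operatorname{Rev}(M,f)=n\sum_v f(v)P_f(v)$. Let $\operatorname{OPT}(f)$ be its supremum over all auctions for which $(A_f,P_f)$ is a menu at this one prior. For a finite prior set $\mathcal P$, the *guarantee* of $M$ is $\min_{f\in\mathcal P}\operatorname{Rev}(M,f)$.

Let $\Gamma(n)$ be the least number such that, for all finite $T$ and $\mathcal P$, the guarantee of every i.i.d.-truthful auction is at most $\Gamma(n)$ times the best dominant strategy guarantee. Define $\Gamma^{\rm fair}(n)$ in the same way for fair i.i.d.-truthful auctions.

### 3.2 Upper bounds

We begin with the standard fact that a menu earns no more than a lottery over posted prices.

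**Proposition 1** *Let $(A,P)$ be a menu on $\{v_1<\dots<v_m\}$. Put $\Delta_1=A(v_1)$ and $\Delta_k=A(v_k)-A(v_{k-1})$ for $k\ge2$. Then $\Delta_k\ge0$, $\sum_k\Delta_k\le1$, $P$ is nondecreasing, and $P(v_j)\le\sum_{k\le j}v_k\Delta_k$.*

*Proof* By (2), $P(v_1)\le v_1\Delta_1$ and $v_{k-1}\Delta_k\le P(v_k)-P(v_{k-1})\le v_k\Delta_k$ for $k\ge2$. All claims follow. □

For a function $q(v;s)$ symmetric in $s$, let $q^{\rm top}(t)=q(t_i;t_{-i})$, where $i$ is a highest bidder in $t$. This does not depend on how ties are broken. The next proposition is the argument of Ronen (2001).

**Proposition 2** *Let $M=(a,p)$ satisfy $p(v;s)\le v\,a(v;s)$. For each $s$, symmetrically in $s$, let $H_s$ be a measure on $[0,\infty)$ of mass at most one. Put $q(v;s)=\int_{[0,v]}r\,dH_s(r)$. Suppose that $\mathbb E\,p^{\rm top}(t)\le C\,\mathbb E\,q^{\rm top}(t)$ whenever $t$ is i.i.d. from a prior. Then some dominant strategy auction $M'$ satisfies*
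$$\operatorname{Rev}(M,f)\le(C+1)\operatorname{Rev}(M',f)\qquad\text{for every prior }f. \tag{3}$$

*Proof* Consider the following auction. Select a highest bidder uniformly at random, let $s$ be his rivals' reports, and put $y=\max_j s_j$. Draw $r$ from $H_s$, making no offer with the remaining probability. Sell at the price $\max\{r,y\}$ if his report reaches it.

For fixed $s$ and $r$, a buyer wins when he reports above this price and loses when he reports below it. So this is a dominant strategy auction, and its revenue at $t$ is at least $q^{\rm top}(t)$.

By (1) and $p\le va$, the revenue of $M$ at $t$ is at most $p^{\rm top}(t)+y$. The Vickrey auction earns $y$. Let $M'$ run the first auction with probability $C/(C+1)$ and the Vickrey auction otherwise. □

For $s\in T^d$ and nonempty $J\subseteq[d]$, let $\hat s_J$ be the empirical distribution of $(s_j)_{j\in J}$, and put $\hat s=\hat s_{[d]}$. Every symmetric $b:T^d\to\mathbb R$ satisfies the polarization identity
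$$b(s)=\frac1{d!}\sum_{\emptyset\ne J\subseteq[d]}(-1)^{d-|J|}\,|J|^d\ \mathbb E_{\hat s_J}b. \tag{4}$$
Indeed, $|J|^d\,\mathbb E_{\hat s_J}b$ is the sum of $b(s_{\phi(1)},\dots,s_{\phi(d)})$ over all maps $\phi:[d]\to J$, and inclusion–exclusion leaves only the bijections.

**Theorem 1** *Let $T$ be finite and let $M$ be i.i.d.-truthful. Then some dominant strategy auction $M'$ satisfies (3) with $C=3.6^d$. If $M$ is fair, one can take $C=c_d$.*

*Proof* Write $T=\{v_1<\dots<v_m\}$.

Suppose first that $M$ is fair. Apply Proposition 1 to the menu $(A_{\hat s},P_{\hat s})$, and let $H_s$ put mass $\Delta_k$ at $v_k$. A sample of size $d$ from $\hat s$ is a rearrangement of $s$ with probability at least $d!/d^d$. Since $p\ge0$,
$$q(v;s)\ge P_{\hat s}(v)\ge p(v;s)/c_d .$$
Proposition 2 applies with $C=c_d$.

In general, put $b_1(s)=a(v_1;s)$ and $b_k(s)=a(v_k;s)-a(v_{k-1};s)$ for $k\ge2$. Replace the payments by $\bar p(v_j;s)=\sum_{k\le j}v_kb_k(s)$. By Proposition 1 this does not lower revenue under any prior. Moreover,
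$$v_j\,a(v_j;s)-\bar p(v_j;s)=\sum_{k<j}(v_{k+1}-v_k)\,a(v_k;s)\ge0 .$$
For every prior $g$, the numbers $\mathbb E_g b_k$ are nonnegative and sum to at most one. Hence, by (4),
$$h_k(s):=\frac1{d!}\sum_{J\ne\emptyset}|J|^d\,\mathbb E_{\hat s_J}b_k\ \ge\ \max\{0,b_k(s)\}.$$
Using $j^d/d!\le e^{xj}/x^d$ with $x=1.28$, we get
$$\sum_k h_k(s)\le\sum_{j=1}^d\binom dj\frac{j^d}{d!}\le\Big(\frac{1+e^x}{x}\Big)^d\le3.6^d .$$
Let $H_s$ put mass $3.6^{-d}h_k(s)$ at $v_k$. Then $\bar p\le3.6^d q$, and Proposition 2 applies. □

### 3.3 Reduction to one buyer

In all our lower bounds, most buyers have low values, which serve only as signals. Revenue comes from a rare buyer with a high value. We isolate this reduction first.

Let $V$ be a finite set of signals, identified with $\{1,\dots,|V|\}$. A *price system* consists of prices $0<r_1<r_2<\cdots$, finite in number, and symmetric *coefficients* $b_j:V^d\to\mathbb R$ such that
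$$\mathbb E_g b_j\ge0\qquad\text{for all $j$ and all distributions $g$ on $V$}, \tag{5}$$
$$0\le\sum_{j\le k}b_j(s)\le1\qquad\text{for all $k$ and $s$}. \tag{6}$$
One may think of $b_j(s)$ as the probability of posting $r_j$ after seeing $s$, except that it may be negative. Put
$$\alpha(v;s)=\sum_{r_j\le v}b_j(s),\qquad \pi(v;s)=\sum_{r_j\le v}r_jb_j(s).$$

Fix a finite set $S\subset(0,\infty)$. A *scenario* $\theta$ consists of a distribution $g_\theta$ on $V$ and a nonnegative measure $h_\theta$ on $S$ whose revenue curve $\rho_\theta(r)=r\,h_\theta([r,\infty))$ never exceeds one. For finitely many scenarios with probability weights $\lambda_\theta$, define
$$B=\min_\theta\sum_j\rho_\theta(r_j)\,\mathbb E_{g_\theta}b_j,\qquad
D=\sum_{s\in V^d}\max_{r\in S}\sum_\theta\lambda_\theta\,g_\theta^d(s)\,\rho_\theta(r). \tag{7}$$

**Proposition 3** *Fix a price system and weighted scenarios. For each large integer $K$, let $T_K$ be a finite set with $V\cup K^2S\subseteq T_K\subseteq[0,K^2\max S]$. Let $T$ be $T_K$ or $[0,\infty)$, and put $W=n(K+|V|+\max S)$. There are priors $f_\theta$ with support $T_K$ and an i.i.d.-truthful auction $M$ on $T$ such that, as $K\to\infty$:*

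1. *$(B-o(1))W\le\operatorname{Rev}(M,f_\theta)\le\operatorname{OPT}(f_\theta)\le W$ for every $\theta$;*
2. *$\min_\theta\operatorname{Rev}(M',f_\theta)\le(D+o(1))W$, uniformly over dominant strategy auctions $M'$.*

*The auction $M$ is fair if $\pi(v/K^2;s)\ge0$ for all $v\in T$ and $s\in V^d$.*

*Proof* Take $K$ so large that $K^2r_1$ and $K^2\min S$ exceed $|V|$. For $s\in V^d$ set
$$a(v;s)=\alpha(v/K^2;s),\qquad p(v;s)=K^2\pi(v/K^2;s),$$
and set $a=p=0$ for all other $s$. A buyer can win only if he is the sole buyer reporting outside $V$, so (6) gives (1). Also $va(v;s)-p(v;s)=\int_0^v a(w;s)\,dw\in[0,v]$. This proves the claim about fairness and shows that $|p(v;s)|\le v$.

Under any prior $f$, the pair $(A_f,P_f)$ is that of posting the price $K^2r_j$ with probability $f(V)^d\,\mathbb E_{f(\cdot|V)}b_j$, read as zero if $f(V)=0$. By (5) and (6) these numbers are nonnegative and sum to at most one. So $M$ is i.i.d.-truthful.

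Let $h_\theta^K$ be the image of $h_\theta$ under $v\mapsto K^2v$, and put
$$f_\theta=\Big(1-\frac{h_\theta(S)}K-\frac1{K^2}\Big)g_\theta+\frac1K\,h_\theta^K+\frac1{K^2}\operatorname{Unif}(T_K).$$
Proposition 1 gives $\operatorname{OPT}(f_\theta)\le n\max_r r f_\theta([r,\infty))\le W$.

Regard each value as drawn from one of the three components of $f_\theta$. A buyer from the first component pays nothing in $M$ and at most $|V|$ in $M'$. The event that some buyer comes from the third component, or at least two come from the second, has probability $O(K^{-2})$. Values are $O(K^2)$, so this event contributes $O(1)$ in absolute value to the revenue of $M$, and at most $O(1)$ to that of $M'$.

It remains to count the payment of a buyer from the second component whose rivals all come from the first. For $M$ this gives
$$\operatorname{Rev}(M,f_\theta)=nK\sum_{v\in S}h_\theta(v)\,\mathbb E_{g_\theta}\pi(v;\cdot)+O(1)
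=nK\sum_j\rho_\theta(r_j)\,\mathbb E_{g_\theta}b_j+O(1).$$
For $M'$, apply Proposition 1 to its menu at $s$, restricted to $K^2S$. We obtain numbers $\Delta_r(s)\ge0$ with $\sum_{r\in S}\Delta_r(s)\le1$ such that
$$\operatorname{Rev}(M',f_\theta)\le nK\sum_{s\in V^d}g_\theta^d(s)\sum_{r\in S}\Delta_r(s)\rho_\theta(r)+O(1).$$
The $\lambda$-average of the right side is at most $nKD+O(1)$. Since $W=nK+O(1)$, both claims follow. □

### 3.4 The extremal instances

Split the signals into $d$ groups. Under any i.i.d. prior, the $d$ rivals cover all the groups with probability at most $1/c_d$. On such profiles we will post well-chosen prices with total weight about $c_d$, and cancel the excess weight at other prices.

**Theorem 2** *Let $n\ge3$ and $\varepsilon>0$. There are a finite set $T$ of positive integers, a finite set $\mathcal P$ of full support priors, a number $W>0$, and a fair i.i.d.-truthful auction $M$ such that*
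$$(1-\varepsilon)W\le\operatorname{Rev}(M,f)\le\operatorname{OPT}(f)\le W\qquad\forall f\in\mathcal P,$$
*while every dominant strategy auction has guarantee at most $(1/c_d+\varepsilon)W$.*

*If fairness is dropped, $T$ can be taken to be $\{1,\dots,m\}$ for some $m$. If fairness and full support are dropped, $T$ can be taken to be $[0,\infty)$.*

*Proof* Write $c=c_d$ and fix a large integer $N$.

*Signals.* Let $V=[d]\times[N]$, where the first coordinate is the group. For a *label* $\ell\in[N]^d$, let $g_\ell$ be uniform on $\{(i,\ell_i):i\in[d]\}$. Let $\chi_\ell(s)$ indicate that $s$ is an ordering of these $d$ signals. Then $\chi=\sum_\ell\chi_\ell$ indicates that $s$ meets every group. We have $\mathbb E_{g_\ell}\chi_\ell=1/c$. For any $g$, the arithmetic–geometric mean inequality gives
$$\mathbb E_g\chi=d!\prod_{i=1}^d g(\{i\}\times[N])\le1/c. \tag{8}$$

*Prices.* Let $L=N^{d+1}$ and fix an integer $\Lambda\ge2cL+1$. Divide the levels $j=1,\dots,L$ into $N$ consecutive rounds of $N^d$ levels. In each round give every label exactly one level, and let $\ell(j)$ be the owner of level $j$. Use two kinds of prices:

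- for every level $j$, the price $\Lambda^j$ with coefficient $\big(c\,\chi_{\ell(j)}+1/L\big)/(N+c)$;
- for the last level $j$ of each round, the price $2\Lambda^j$ with coefficient $(1-c\,\chi)/(N+c)$.

Condition (5) follows from (8). To check (6), consider the numerators and set aside the terms $1/L$, whose partial sums lie in $[0,1]$. A complete round contributes $c\chi+(1-c\chi)=1$. An incomplete round contributes $0$ or $c$. All partial sums of the full numerators therefore lie in $[0,N+c]$.

Let $S=\{\Lambda^j:j\in[L]\}$. Payments at these values are nonnegative, because
$$(N+c)\,\pi(\Lambda^j;s)\ge\frac{\Lambda^j}L-2c\sum_{i<j}\Lambda^i\ge\Lambda^j\Big(\frac1L-\frac{2c}{\Lambda-1}\Big)\ge0. \tag{9}$$

*Scenarios.* Take one scenario for each label, with equal weights. Let $h_\ell$ be the measure on $\{\Lambda^j:\ell(j)=\ell\}$ that satisfies $h_\ell([\Lambda^j,\infty))=\Lambda^{-j}$ at these points. Then $\rho_\ell\le1$. Also $\rho_\ell(\Lambda^j)=1$ if $\ell(j)=\ell$, and $\rho_\ell(\Lambda^j)\le1/\Lambda$ otherwise.

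All terms in the definition of $B$ are nonnegative, and each of the $N$ levels owned by $\ell$ contributes at least $1/(N+c)$. Hence
$$B\ge\frac N{N+c}.$$
Each price in $S$ has only one owner, so
$$D\le\frac1\Lambda+N^{-d}\sum_s\max_\ell g_\ell^d(s).$$
The maximum equals $d^{-d}$ if $s$ contains at most one distinct signal from each group, and is zero otherwise. Such a tuple is specified by its sequence of groups and one signal for each group it meets. At most $d!\,N^d$ of these tuples meet every group, and at most $d^dN^{d-1}$ do not. As $\Lambda\ge N$,
$$D\le\frac1c+\frac2N .$$

Take $N$ large and apply Proposition 3 with $K$ large. For $T=V\cup K^2S$, the auction is fair by (9). The choices $T=\{1,\dots,K^2\Lambda^L\}$ and $T=[0,\infty)$ give the remaining claims. □

**Corollary 1** *For $n\ge3$ and $d=n-1$,*
$$c_d\le\Gamma^{\rm fair}(n)\le c_d+1,\qquad c_d\le\Gamma(n)\le3.6^d+1 .$$
*In particular, $\Gamma^{\rm fair}(n)\sim e^{n-1}/\sqrt{2\pi n}$.*

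*Remark 1* The results also apply to the prior-independent criterion $\min_{f\in\mathcal P}\operatorname{Rev}(M,f)/\operatorname{OPT}(f)$. The upper bounds (3) hold prior by prior. In Theorem 2 the auction $M$ achieves ratio $1-\varepsilon$, while no dominant strategy auction exceeds $(1/c_d+\varepsilon)/(1-\varepsilon)$.

## 4 Auction design problem with a continuum of types

The auction of Theorem 2 is fair because its negative payments would occur only at bids that are not in $T$. We now let $T=[0,\infty)$ and require fairness at every bid. Let $\Gamma^{\rm fair}_\infty(n)$ be the corresponding gap, again over finite prior sets.

### 4.1 Upper bound

**Theorem 3** *Let $M$ be a fair i.i.d.-truthful auction on $T=[0,\infty)$, with any number of buyers. Then some dominant strategy auction $M'$ satisfies (3) with $C=e$.*

*Proof* Put $u(v;s)=va(v;s)-p(v;s)$ and $U_f(v)=\mathbb E_f\,u(v;\cdot)$. Fairness gives $U_f(0)=0$. For $w<v$, (2) gives
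$$(v-w)A_f(w)\le U_f(v)-U_f(w)\le(v-w)A_f(v).$$
Hence $A_f$ is nondecreasing and $U_f(v)=\int_0^vA_f(w)\,dw$, for every prior $f$. By (4), each $a(\cdot;s)$ is a finite linear combination of monotone functions, and
$$u(v;s)=\int_0^v a(w;s)\,dw .$$
The function $u(v;s)/v$ therefore takes values in $[0,1]$ and is locally absolutely continuous on $(0,\infty)$. Its derivative is $p(v;s)/v^2\ge0$ almost everywhere. Consequently
$$\int_0^\infty\frac{p(w;s)}{w^2}\,dw\le1 .$$

Let $H_s$ be the image of the measure $p(w;s)w^{-2}\,dw$ under $w\mapsto w/e$. For any prior $g$, the function $P_g$ is nonnegative and nondecreasing. Thus, for $v>0$,
$$\mathbb E_g\,q(v;\cdot)=\frac1e\int_0^{ev}\frac{P_g(w)}w\,dw\ \ge\ \frac{P_g(v)}e\int_v^{ev}\frac{dw}w=\frac{P_g(v)}e. \tag{10}$$
At $v=0$ both $q$ and $p$ vanish.

Now draw values i.i.d. from $f$ and break ties by independent uniform numbers in $[0,1]$. Condition on the identity, value $v$ and number $\xi$ of the highest bidder. His rivals are then i.i.d. from the prior $g$ proportional to $f(w)\mathbf 1[w<v]+\xi f(v)\mathbf 1[w=v]$. So (10) gives $\mathbb E\,p^{\rm top}\le e\,\mathbb E\,q^{\rm top}$, and Proposition 2 applies. □

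### 4.2 An example with three buyers

Even in this restricted class, the equivalence fails at $n=3$.

**Proposition 4** $\Gamma^{\rm fair}_\infty(3)\ge85/84$.

*Proof* Let $V=\{o,x,y\}$ and use the price system of Table 1.

**Table 1** The numbers $9\,b_j(s)$ and the two revenue curves

| Price | $oo$ | $ox$ | $oy$ | $xx$ | $yy$ | $xy$ | $\rho_1$ | $\rho_2$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 4 | 9 | 0 | 6 | 0 | 0 | 1 | 1/2 |
| 2 | 2 | 0 | 9 | 0 | 6 | 0 | 1/5 | 1 |
| 3 | 3 | −3 | −3 | 3 | 3 | 3 | 3/10 | 3/20 |
| 10 | 0 | 3 | 0 | 0 | 0 | 0 | 1 | 1/2 |
| 20 | 0 | 0 | 3 | 0 | 0 | 0 | 0 | 1 |

The coefficient of price 3 has expectation $(g(o)-g(x)-g(y))^2/3$, so (5) holds. Condition (6) and $\pi\ge0$ can be read off column by column.

Let $g_1$ and $g_2$ be uniform on $\{o,x\}$ and $\{o,y\}$, and let $S=\{1,2,10,20\}$. Give $h_1$ masses $9/10$ and $1/10$ at $1$ and $10$. Give $h_2$ masses $9/20$ and $1/20$ at $2$ and $20$. The two sums defining $B$ are $\frac79+\frac1{90}+\frac16$ and $\frac1{18}+\frac{13}{18}+\frac16$, so $B=17/18$.

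With weights $(1/3,2/3)$, the tuple $oo$ contributes $\frac14\cdot\frac{11}{15}$ to $D$, and the other tuples contribute $3/4$. Thus $D=14/15$. Proposition 3 gives the bound $B/D=85/84$. □

### 4.3 Simulating a signal

To approach the factor $e$, we want the rival bids to produce one noisy signal, called a *colour*, whose law belongs to a prescribed family. There are two difficulties. A buyer may hold a prior under which the colour has some other law, and the bids may reveal more than the colour. The next proposition handles both when there are many buyers.

For a distribution $\gamma$ and a function $\varphi$ on $\mathbb Z_Q$, write $\gamma\cdot\varphi=\sum_k\gamma(k)\varphi(k)$.

**Proposition 5** *Fix finitely many distributions $\gamma_\ell$ on $\mathbb Z_Q$ and $\zeta>0$. For all sufficiently large $d$ there exist*

- *a finite set $V$ and a symmetric colouring $\sigma$ of some of the tuples in $V^d$ by $\mathbb Z_Q$;*
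- *distributions $\mu_k$ on $V^d$, for $k\in\mathbb Z_Q$;*
- *for each $\ell$, a random distribution $G_\ell$ on $V$ with finitely many realizations,*

*with the following properties. Here $\varphi:\mathbb Z_Q\to[-1,1]$ is arbitrary, and $\varphi\circ\sigma$ is zero on uncoloured tuples.*

1. *If $\gamma_\ell\cdot\varphi\ge0$ for all $\ell$, then $\mathbb E_g(\varphi\circ\sigma)\ge-\zeta$ for every distribution $g$ on $V$.*
2. *Every realization $g$ of $G_\ell$ satisfies $\mathbb E_g(\varphi\circ\sigma)\ge\gamma_\ell\cdot\varphi-2\zeta$.*
3. *For every $\ell$, $\big\|\mathbb E\,G_\ell^d-\sum_k\gamma_\ell(k)\mu_k\big\|_1\le\zeta$.*

*Proof* Take $d\ge2$ with $4/(d+2)\le\zeta$. Call the elements of $[d^3]$ *positions*.

*Construction of $V$ and $\sigma$.* A *card* consists of a position $i$ and a *share* in $\mathbb Z_Q$ for each $d$-set $I$ of positions containing $i$. If $d$ cards have distinct positions forming the set $I$, their colour is the sum of their shares for $I$.

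For a set $U$ of $d+2$ cards with distinct positions, let $\nu_U$ be the distribution of the colour of a uniformly random $d$-subset of $U$. Call $U$ *bad* if $\|\nu_U-\gamma_\ell\|_1>\zeta$ for every $\ell$.

An element of $V$ is a card together with a *tag* in $[d+1]$ for each bad set containing that card. Two elements are *compatible* if their positions differ and they have different tags for every bad set containing both cards. A tuple in $V^d$ is coloured if its entries are pairwise compatible, and it then takes the colour of its cards.

*Property 1.* Draw $d+2$ independent elements from $g$. Then $\mathbb E_g(\varphi\circ\sigma)$ is the expected average of $\varphi\circ\sigma$ over the subsamples of size $d$. We show that this average is always at least $-\zeta$.

If the elements are pairwise compatible, their cards do not form a bad set, since that would require $d+2$ distinct tags in $[d+1]$. The average is then at least $\gamma_\ell\cdot\varphi-\zeta\ge-\zeta$ for some $\ell$. If two elements are incompatible, every coloured subsample omits one of them. At most a fraction $4/(d+2)\le\zeta$ of the subsamples do so, and the bound holds again.

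*Construction of $G_\ell$.* Independently for each $d$-set $I$ of positions, draw a colour from $\gamma_\ell$. Then draw its $d$ shares uniformly subject to their sum being that colour. This deals one card to each position.

Let $E_\ell$ be the event that $\|\nu_U-\gamma_\ell\|_1\le\zeta$ for every set $U$ of $d+2$ dealt cards. Each $\nu_U$ is the empirical distribution of $\binom{d+2}2\ge d^2/2$ independent colours. Hoeffding's (1963) inequality says that a frequency in $k$ independent trials deviates from its mean by more than $z$ with probability at most $2e^{-2kz^2}$. A union bound over colours and sets of positions gives
$$\Pr(E_\ell\text{ fails})\le2Q\,d^{3(d+2)}e^{-\zeta^2d^2/Q^2}\longrightarrow0\qquad(d\to\infty). \tag{11}$$

Condition on $E_\ell$. Every bad set now contains at most $d+1$ dealt cards. Give those cards distinct tags for that set, uniformly at random and independently across bad sets. Let $G_\ell$ be uniform on the resulting $d^3$ elements of $V$, which are pairwise compatible.

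*Property 2.* Draw $d$ elements from a realization $g$. A position repeats with probability at most $1/d\le\zeta$, and the tuple is then uncoloured. Conditional on no repetition, the law of the colour is the average of $\nu_U$ over all sets $U$ of $d+2$ dealt cards. This law is within $\zeta$ of $\gamma_\ell$ in $\ell_1$, and the property follows.

*Property 3.* Conditional on no repetition, a sample from $\mathbb E\,G_\ell^d$ can be generated in three steps. First choose an ordered list of $d$ distinct positions uniformly. Next read the cards at these positions from a deal conditioned on $E_\ell$. Finally, for each bad set, give uniformly random distinct tags to those of the $d$ cards that it contains. The last step does not depend on $\ell$ or on the other cards, because a restriction of a uniform injection is uniform.

Conditioning on no repetition and dropping the conditioning on $E_\ell$ together change the law by at most $2/d+2\Pr(E_\ell\text{ fails})$ in $\ell_1$. By (11), this is at most $\zeta$ for large $d$.

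In the unconditioned deal, let $I$ be the chosen set of positions. Its colour has law $\gamma_\ell$, and its shares are uniform given that colour. For each $I'\ne I$, at most $d-1$ shares are seen. These are uniform and independent of all other observed shares. Hence the law $\mu_k$ of the sample, given colour $k$, does not depend on $\ell$. □

### 4.4 Lower bound

**Theorem 4** *Let $T=[0,\infty)$ and $\varepsilon>0$. For all sufficiently large $n$ there are a finite prior set $\mathcal P$, a number $W>0$, and a fair i.i.d.-truthful auction $M$ such that*
$$(1-\varepsilon)W\le\operatorname{Rev}(M,f)\le\operatorname{OPT}(f)\le W\qquad\forall f\in\mathcal P,$$
*while every dominant strategy auction has guarantee at most $(1/e+\varepsilon)W$.*

*Proof* Fix $x>1$ and integers $Q,N\ge2$, and put $L=NQ$. Congruences are modulo $Q$, and $\langle k\rangle\in\{0,\dots,Q-1\}$ is the residue of $k$. For $\ell,k\in\mathbb Z_Q$ let
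$$\gamma_\ell(k)=\eta\,x^{-\langle k-\ell\rangle},\qquad \eta=\frac{1-1/x}{1-x^{-Q}},\qquad \omega=\frac1{1+N(1-1/x)} .$$

*Prices.* Define $\varphi_1(k)=\omega\mathbf 1[k\equiv1]$ and
$$\varphi_j(k)=\omega\big(\mathbf 1[k\equiv j]-x^{-1}\mathbf 1[k\equiv j-1]\big),\qquad 2\le j\le L .$$
These functions take values in $[-1,1]$. Summing gives
$$\sum_{i\le j}\varphi_i(k)=\omega\Big(\mathbf 1[k\equiv j]+(1-1/x)\,\#\{1\le i<j:i\equiv k\}\Big)\in[0,1], \tag{12}$$
$$\sum_{i\le j}x^i\varphi_i(k)=\omega\,x^j\,\mathbf 1[k\equiv j]\ge0. \tag{13}$$
If $j\not\equiv\ell$, then $\gamma_\ell(j)=\gamma_\ell(j-1)/x$. If $j\equiv\ell$, then $\gamma_\ell(j)-\gamma_\ell(j-1)/x=1-1/x$. Therefore, for all $j\in[L]$,
$$\gamma_\ell\cdot\varphi_j\ \ge\ \omega(1-1/x)\,\mathbf 1[j\equiv\ell]. \tag{14}$$

Apply Proposition 5 with a parameter $\zeta>0$. Take the prices $r_j=x^j$ and the coefficients
$$b_j=\frac{\varphi_j\circ\sigma+\zeta}{1+L\zeta},\qquad j\in[L].$$
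Property 1 and (14) give (5). Equation (12) gives (6), and (13) gives $\pi\ge0$ at every value.

*Scenarios.* Let $S=\{x^j:j\in[L]\}$. Let $h_\ell$ be the measure on $\{x^j\in S:j\equiv\ell\}$ with $h_\ell([x^j,\infty))=x^{-j}$ at these points. Its revenue curve is at most one and satisfies
$$\rho_\ell(x^j)\le x^{-\langle\ell-j\rangle},\qquad \rho_\ell(x^j)=1\ \text{ if }j\equiv\ell .$$
The scenarios are the pairs $(g,h_\ell)$, where $g$ is a realization of $G_\ell$, with weights $\Pr(G_\ell=g)/Q$.

Keep only the $N$ terms with $j\equiv\ell$ in the definition of $B$. Property 2 and (14) give
$$B\ge\frac{N\omega(1-1/x)-N\zeta}{1+L\zeta}. \tag{15}$$
To bound $D$, use Property 3 and $\rho_\ell\le1$ to replace $\mathbb E\,G_\ell^d$ by $\sum_k\gamma_\ell(k)\mu_k$, at a cost of at most $\zeta$. Moving the maximum inside the sum over $k$ yields
$$D\le\zeta+\frac\eta Q\sum_{k\in\mathbb Z_Q}\max_j\sum_{\ell\in\mathbb Z_Q}x^{-\langle k-\ell\rangle-\langle\ell-j\rangle}.$$
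Put $z=\langle k-j\rangle$. The sum $\langle k-\ell\rangle+\langle\ell-j\rangle$ equals $z$ for exactly $z+1$ values of $\ell$, and equals $z+Q$ for the others. Since $(z+1)x^{-z}\le x/(e\ln x)$,
$$D\le\zeta+\eta\Big(\frac x{e\ln x}+Q\,x^{-Q}\Big). \tag{16}$$

As $Q\to\infty$, the right side of (16) tends to $\zeta+(x-1)/(e\ln x)$. Choose $x$ close to one, then $Q$ and $N$ large, and then $\zeta$ small. By (15) and (16), $B\ge1-\varepsilon/2$ and $D\le1/e+\varepsilon/2$ for every $d$ large enough for Proposition 5. Proposition 3 completes the proof. □

**Corollary 2** $e\le\liminf_{n\to\infty}\Gamma^{\rm fair}_\infty(n)\le\sup_n\Gamma^{\rm fair}_\infty(n)\le e+1$.

*Remark 2* The additive one comes only from the supply constraint. Suppose that supply is unlimited, so that (1) is replaced by $0\le a\le1$. Every buyer can then be offered a price drawn from $H_s$, and the proofs of Theorems 1 and 3 give the factors $c_d$ and $e$. The revenue bounds in Proposition 3 use only $0\le a\le1$, so the lower bounds remain valid. With unlimited supply, therefore, $\Gamma^{\rm fair}(n)=c_d$ exactly and $\Gamma^{\rm fair}_\infty(n)\to e$.

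## 5 Conclusion

From three buyers on, truthfulness under every i.i.d. prior is a weaker requirement than truthfulness in dominant strategies. For fair auctions on finite type sets, we determined the worst case revenue ratio to within an additive one. It is essentially the polarization constant $(n-1)^{n-1}/(n-1)!$. Allowing all nonnegative real bids and requiring fairness together reduce the ratio to at most $e+1$. Neither condition alone prevents an exponential gap.

Three questions remain open. We have not removed the additive one for a single good. With unrestricted payments, we know only that the base of the exponential lies between $e$ and $3.6$. Finally, our lower bounds rely on irregular priors. For regular distributions the Vickrey auction already earns a fraction $(n-1)/n$ of the optimal revenue (Bulow and Klemperer 1996), so any gain is small. We do not know whether i.i.d.-truthful auctions improve the best prior-independent ratio for that class when $n\ge3$.
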